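\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\XK}{X_{\mathrm{K}}}
\newcommand{\XS}{X_{\mathrm{S5}}}

\begin{document}
\title{Recurrence, Smoothness and Difference Equations for Boolean Epistemic Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper asks how regular a real difference equation can be if it
represents an update of dynamic epistemic logic under a continuous,
injective encoding of models. The main contribution is an exact answer for
finite action models with Boolean preconditions, acting on the space of all
pointed Kripke models over infinitely many atoms. An analytic equation
exists in some finite dimension iff every finite model has a finite orbit,
and then a linear one exists. A $C^1$ equation exists iff there is no
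nontrivial recurrence, and then a $C^\infty$ one exists. On any compact
modal space, such updates are Lipschitz on the line with any constant above
the golden ratio, and those without postconditions are $C^\infty$ on the
plane. Examples in S5 with two agents and two atoms show that, in these
last two results, Lipschitz cannot be improved to $C^1$, nor $C^\infty$ to
analytic, in any finite dimension.
\end{abstract}

\section{Introduction}

Dynamic epistemic logic describes a change of information by an action
model, which turns one pointed Kripke model into the next. Quantitative
sciences describe change by a difference equation $z_{n+1}=g(z_n)$, which
turns one vector of reals into the next. What can be done with such an
equation depends on the regularity of $g$. A Lipschitz bound controls the
growth of errors, a derivative permits linearization, and a closed formula
permits calculation.

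Klein and Rendsvig \cite{KR17} connected the two settings. They proved that
the maps induced by suitable action models, their \emph{clean maps}, are
continuous in the Stone topology, and hence topological dynamical systems
when the space is compact. Their closing section proposes a further step.
Taking up van Benthem's comparison of reduction axioms with differential
equations \cite{vB11}, they observe that their spaces embed in $\R$, and
suggest that clean maps might be represented as difference equations. If
$g$ need only be continuous, the Tietze extension theorem provides such an
equation. To our knowledge, neither the sequels \cite{KR20,KR22} nor other
work has determined whether one can do better.

This paper shows how much better one can do. We are free to choose both the
encoding of models and the number of real variables, so a negative result
must exclude every choice. For finite action models with Boolean
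preconditions, acting on all Kripke models over infinitely many atoms, the
answer is given by two notions already studied in \cite{KR17}:
\begin{center}
\begin{tabular}{lclcl}
analytic & iff & linear & iff & every finite model has a finite orbit;\\
$C^1$ & iff & $C^\infty$ & iff & every recurrent point is periodic.
\end{tabular}
\end{center}
The first condition is the conclusion of van Benthem's Finite Evolution
Conjecture \cite{vB02}, which Sadzik refuted \cite{Sadzik}. In this setting,
then, the updates that violate it are exactly those with no analytic
equation.

\medskip
Section~\ref{sec:spaces} recalls modal spaces and defines representations.
Section~\ref{sec:upper} constructs linear, smooth and Lipschitz
representations. Section~\ref{sec:obst} gives two obstructions that apply in
every finite dimension. Section~\ref{sec:main} shows that they are the only
ones in the setting just described, which yields the main theorem.
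Section~\ref{sec:S5} gives explicit lower bounds in two-agent S5 with two
atoms. One of these is an action model with Boolean preconditions and no
postconditions that has a $C^\infty$ equation in two variables, but no
piecewise polynomial equation in any number of variables, even if only
finite models are encoded and the encoding may be discontinuous.
Section~\ref{sec:disc} lists open questions. Earlier work is discussed where
it is used.

\begin{remark}
All action models in this paper are finite.
\end{remark}

\begin{remark}
We use standard facts on bisimulation \cite{BdRV}. The results needed from
analysis and o-minimal geometry are stated where they are applied.
\end{remark}

\section{Modal Spaces and Real Representations}\label{sec:spaces}

Fix a countable set $\Phi$ of \textbf{atoms}, a finite non-empty set of
\textbf{agents}, and the modal language with an operator $\square_i$ and its
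dual $\lozenge_i$ for each agent $i$. Kripke models are countable, and we
call the designated state of a pointed model its \textbf{root}. Following
\cite{KR17}, a \textbf{modal space} $X$ is a set of pointed Kripke models
modulo modal equivalence. It carries the \textbf{Stone topology}, with basis
the sets $\{x: x\vDash\varphi\}$. We write $\XK$ for the space of all pointed
models, and $\XS$ for the space of those whose relations are equivalences.
Both are compact. Our notation does not distinguish a model from its class.

An \textbf{action model} consists of a finite set of actions, a relation on
it for each agent, and a set of designated actions. Each action $\sigma$ has
a formula $pre(\sigma)$ as precondition and a consistent, possibly empty,
conjunction of literals $post(\sigma)$ as postcondition. The \textbf{product
update} of a model has as states the pairs $(s,\sigma)$ with
$s\vDash pre(\sigma)$. Pairs are related coordinatewise, and $(s,\sigma)$ has
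the valuation of $s$ overwritten by $post(\sigma)$. Suppose that each model
in $X$ satisfies the precondition of exactly one designated action, which
then determines the new root, and that $X$ is closed under the update. The
induced map $f\colon X\to X$ is called \textbf{clean}, and it is continuous
\cite[Prop.~7]{KR17}. It is \textbf{Boolean} if no precondition contains a
modality, and \textbf{static} if all postconditions are empty.

A point $x$ is \textbf{periodic} if $f^P(x)=x$ for some $P\geq1$, and the
least such $P$ is its \textbf{period}. It is \textbf{recurrent} if a
subsequence of $(f^n(x))_n$ converges to $x$. The map has \textbf{nontrivial
recurrence} if some recurrent point is not periodic.

\begin{definition}
A \textbf{representation} of $f\colon X\to X$ in $\R^d$ consists of a
continuous injection $e\colon X\to\R^d$ and a map $g$ from an open
neighborhood of $e(X)$ to $\R^d$ such that $g\circ e=e\circ f$. It is called
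Lipschitz, $C^1$, $C^\infty$, (real) analytic or linear if $g$ is.
\end{definition}

Boolean maps can be studied through finite quotients. Given such a map $f$,
fix finite sets $\Phi_0\subseteq\Phi_1\subseteq\cdots$ with union $\Phi$,
where $\Phi_0$ contains the atoms of the action model. Write $x\sim_k y$ if
$x$ and $y$ agree on all formulas over $\Phi_k$ of modal depth at most $k$.
Equivalently, they are $k$-bisimilar with respect to $\Phi_k$. The quotient
$X_k=X/{\sim_k}$ is finite, and the classes of all the $\sim_k$ form a clopen
basis.

If $x\sim_k y$, then $f(x)\sim_k f(y)$. To see this, relate $(s,\sigma)$ to
$(t,\sigma)$ whenever the given $k$-bisimulation relates $s$ to $t$, and note
that $s$ and $t$ satisfy the same preconditions. So $f$ induces maps
$f_k\colon X_k\to X_k$.

\begin{definition}
A Boolean clean map $f$ has \textbf{asymptotic period} $N\geq 1$ if, for
every $k$, the length of every cycle of $f_k$ divides $N$.
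\end{definition}

The following is due to Sadzik \cite{Sadzik}; see also
\cite[Prop.~9]{KR17}. It says that orbits converge, and they may well be
infinite. We include the counting argument, for which cf.\ \cite{BJS}.

\begin{lemma}\label{lem:static}
Every static Boolean clean map has asymptotic period $1$.
\end{lemma}

\begin{proof}
Let there be $c$ actions. For finite sequences $u,v$ of actions, write
$u\equiv_t v$ if each action occurs equally often in both, or at least $t$
times in both. Suppose $u\equiv_{ct}v$, and let $u'$ be a coordinatewise
$i$-successor of $u$. We find a coordinatewise $i$-successor $v'$ of $v$ with
$u'\equiv_t v'$. If $\sigma$ occurs equally often in $u$ and $v$, copy its
moves. Otherwise, let $m_\tau$ occurrences of $\sigma$ in $u$ move to $\tau$,
and pick $\tau^*$ with $m_{\tau^*}\geq t$. In $v$, move $\min(m_\tau,t)$
occurrences of $\sigma$ to each $\tau$, and all remaining ones to $\tau^*$.

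The pair $(s,u)$ is a state of the $|u|$-fold update iff $s$ satisfies the
preconditions of all actions in $u$, and it then has the valuation of $s$.
So relating $(s,u)$ to $(s,v)$ at level $j$ when $u\equiv_{c^j}v$ gives a
$k$-bisimulation. The same designated action is used in every round. Hence
$f^n(x)\sim_k f^{n+1}(x)$ for $n\geq c^k$.\qed
\end{proof}

\section{Representations of Boolean Clean Maps}\label{sec:upper}

In this section, $X$ is any compact modal space, and every $g$ will be
defined on all of $\R^d$. Enumerate the formulas as
$\varphi_1,\varphi_2,\dots$ and put
$\kappa(x)=\sum\{3^{-n}:x\vDash\varphi_n\}$. This is a continuous injection
of $X$ into $\R$.

\begin{proposition}\label{prop:linear}
If $f$ is clean and $f^n=f^m$ for some $n<m$, then $f$ has a linear
representation in $\R^m$.
\end{proposition}

\begin{proof}
Take $e=(\kappa,\kappa f,\dots,\kappa f^{m-1})$ and
$g(t_0,\dots,t_{m-1})=(t_1,\dots,t_{m-1},t_n)$.\qed
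\end{proof}

The next two constructions use weighted sums, as do the metrics of
\cite{KR17}. Rapidly shrinking scales have been used before to embed
zero-dimensional systems in $\R$ with vanishing derivative \cite{CJ,BKO}.
Gangloff and Oprocha \cite{GO} show this to be possible iff all finite orbits
attract. Those embeddings need not be $C^1$, and the condition fails as soon
as fixed points accumulate. We therefore separate the periodic part of the
system from the rest.

\begin{proposition}\label{prop:smooth}
A Boolean clean map with asymptotic period $N$ has a $C^\infty$
representation in $\R^{N+1}$. In particular, every static Boolean clean map
has a $C^\infty$ representation in $\R^2$.
\end{proposition}

\begin{proof}
For $n\geq|X_k|$, the $\sim_k$-class of $f^{nN}(x)$ is independent of $n$.
By compactness, $r(x)=\lim_n f^{nN}(x)$ exists. The map $r$ preserves each
$\sim_k$, so it is continuous. It commutes with $f$ and retracts $X$ onto the
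closed invariant set $\Omega=\{x:f^N(x)=x\}$.

Let $x\mathrel{E_k}y$ hold if $x\sim_k y$ or the $\sim_k$-classes of $x$ and
$y$ both meet $\Omega$. Let $E_{-1}$ be the total relation. These are
decreasing equivalence relations, each preserved by $f$. With $n_k=N|X_k|$,
the set $f^{n_k}(X)$ lies in one $E_k$-class. For $0\leq j\leq n_k$, define
\[
x\mathrel{E_{k,j}}y\quad\text{iff}\quad
x\mathrel{E_{k-1}}y\ \text{ and }\ f^j(x)\mathrel{E_k}f^j(y).
\]
Then
$E_{k-1}=E_{k,n_k}\supseteq\dots\supseteq E_{k,0}=E_k$, and for $j\geq1$,
$x\mathrel{E_{k,j}}y$ implies $f(x)\mathrel{E_{k,j-1}}f(y)$. Joining these
chains at their common ends gives equivalence relations
${\approx_0}\supseteq{\approx_1}\supseteq\cdots$, each with finitely many
clopen classes, such that $\approx_0$ is total and
\begin{equation}\label{eq:contract}
x\approx_m y\quad\text{implies}\quad f(x)\approx_{m+1}f(y).
\end{equation}
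Two distinct points are related by every $\approx_m$ iff both lie in
$\Omega$.

Let $c_m\colon X\to\{0,\dots,b_m-1\}$ number the $\approx_m$-classes. Choose
weights $w_m\in(0,1]$ decreasing so fast that
$\sum_{l>m}w_lb_l\leq(w_m/2)^m$ for all $m\geq1$. The function
$u=\sum_{m\geq1}w_mc_m$ is continuous. If $m$ is least with
$x\not\approx_m y$, then $|u(x)-u(y)|\geq w_m/2$, while $f(x)\approx_m f(y)$
by \eqref{eq:contract}. Therefore
\[
|u(f(x))-u(f(y))|\leq(w_m/2)^m\leq|u(x)-u(y)|^m.
\]
It follows that $u$ identifies two distinct points iff both lie in $\Omega$,
and that $h(u(x))=u(f(x))$ defines a function on the compact set $u(X)$. As
$|u(x)-u(y)|$ tends to $0$, the index $m$ tends to infinity. So
$|h(s)-h(t)|=o(|s-t|^n)$ uniformly on $u(X)$, for every $n$. This is the
hypothesis of Whitney's extension theorem \cite{Whitney} for the jet
$(h,0,0,\dots)$. Hence $h$ extends to a $C^\infty$ function on $\R$. Now put
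\begin{align*}
e&=(\kappa r,\ \kappa fr,\ \dots,\ \kappa f^{N-1}r,\ u),\\
g(t_0,\dots,t_{N-1},t)&=(t_1,\dots,t_{N-1},t_0,h(t)).
\end{align*}
Then $g\circ e=e\circ f$. The first coordinate of $e$ separates the points
of $\Omega$, and the last separates all other pairs. The claim about static
maps follows by Lemma~\ref{lem:static}.\qed
\end{proof}

Without an asymptotic period, a Lipschitz equation in one variable is still
available. Let $\gamma=(1+\sqrt5)/2$ be the golden ratio.

\begin{proposition}\label{prop:lip}
For every $L>\gamma$, every Boolean clean map has a representation in $\R$
with Lipschitz constant $L$.
\end{proposition}

\begin{proof}
We first find, for each $k$, an injection $c_k\colon X_k\to\R$ with
\begin{equation}\label{eq:finite}
|c_k(f_k(s))-c_k(f_k(t))|\leq\gamma\,|c_k(s)-c_k(t)|.
\end{equation}
The $\gamma$-Lipschitz map $t\mapsto1-\gamma|t|$ has the cycle
$0,1,1-\gamma$. A continuous map of the line with a cycle of length $3$ has
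cycles of all lengths \cite{LY}. So each cycle of $f_k$ can be placed in
$\R$ in accordance with \eqref{eq:finite}. Translate these placements far
apart. Distances between points of different cycles then change by a factor
close to $1$, so \eqref{eq:finite} holds for them too. Add the remaining
points one by one, each after its image. Put each new point at a distance
from the set already placed that exceeds the diameter of that set. This
preserves \eqref{eq:finite}.

Regard $c_k$ as a function on $X$. After an affine change, its values lie in
an interval $[0,b_k]$ and distinct values differ by at least $1$. For
$0<\eta<1$, choose positive weights with $\sum_{l>k}w_lb_l\leq\eta w_k$, and
put $e=\sum_kw_kc_k$. Let $k$ be least with $x\not\sim_k y$, and let
$\Delta=w_k|c_k(x)-c_k(y)|\geq w_k$. Then
\[
|e(x)-e(y)|\geq(1-\eta)\Delta,\qquad
|e(f(x))-e(f(y))|\leq(\gamma+\eta)\Delta.
\]
So $e$ is a continuous injection, and $efe^{-1}$ is $L$-Lipschitz on $e(X)$
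for small $\eta$. Extend it linearly over bounded gaps and constantly over
the two unbounded ones.\qed
\end{proof}

\section{Obstructions in Every Finite Dimension}\label{sec:obst}

The first obstruction is that a derivative has only finitely many
eigenvalues. It is a form of the virtual period argument of Chow,
Mallet-Paret and Yorke \cite{CMY}.

\begin{lemma}\label{lem:periods}
Let a continuous map $f\colon X\to X$ have a $C^1$ representation in $\R^d$,
and let $f(y)=y$. There are at most $2^d$ numbers $P$ such that $y$ is a
limit of points of period $P$.
\end{lemma}

\begin{proof}
Let $A$ be the derivative of $g$ at $e(y)$. Let $z$ tend to $y$ through
points of period $P$, and let $\pi$ be a prime dividing $P$. For $i$ modulo
$P$, the vectors
\[
v_i=e(f^{i+P/\pi}(z))-e(f^i(z))
\]
are non-zero and satisfy $\sum_{t=0}^{\pi-1}v_{i+tP/\pi}=0$. The whole orbit
of $z$ tends to $y$, and $g$ is $C^1$, so $v_{i+1}=Av_i+o(|v_i|)$. Divide by
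$\max_i|v_i|$ and pass to a convergent subsequence. The limits $\bar v_i$ are
not all zero, and satisfy $\bar v_{i+1}=A\bar v_i$ and
$\sum_{t=0}^{\pi-1}A^{tP/\pi}\bar v_i=0$.

So $A$ has an eigenvalue $\lambda$ with
$\sum_{t=0}^{\pi-1}\lambda^{tP/\pi}=0$. This is a root of unity whose order
divides $P$ but not $P/\pi$. Taking one such eigenvalue for each $\pi$, we
see that $P$ is the least common multiple of the orders of a set of
eigenvalues of $A$. There are at most $2^d$ such sets.\qed
\end{proof}

The second obstruction concerns equations given by formulas. Call a map
$g\colon D\to\R^d$, with $D\subseteq\R^d$, \textbf{tame} if it is definable,
with parameters, in some o-minimal expansion of the real field \cite{vdD}.
This covers all maps built from real constants, the arithmetic operations,
$\exp$, $\log$, restrictions of analytic functions to compact boxes, and
finitely many case distinctions by inequalities \cite{vdDM}. Tame maps need
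not be continuous. We use two facts about a tame $g$ and a non-empty set
$S\subseteq D$ definable in the same structure \cite[Chs.~3--4]{vdD}:
\begin{enumerate}
\item[(O1)] The finite sets among the fibers $g^{-1}(z)\cap S$ have bounded
size.
\item[(O2)] The set of $z$ for which $g^{-1}(z)\cap S$ is infinite is
definable, and is empty or of smaller dimension than $S$.
\end{enumerate}

For $t\in\{0,\dots,m\}^n$, let $t^-$ result from lowering each non-zero entry
by $1$. Say that a map $F\colon Y\to Y$ \textbf{runs countdowns} if for all
$m,n\geq1$ there are injections
$\iota_0,\dots,\iota_m\colon\{0,\dots,m\}^n\to Y$ with
$F(\iota_i(t))=\iota_{i+1}(t^-)$ for all $t$ and all $i<m$. Such a map can
forget arbitrarily much in each of arbitrarily many consecutive steps. A
tame map loses a dimension at each such step.

\begin{lemma}\label{lem:tame}
Let some iterate of $f\colon Y\to Y$ run countdowns. Then there are no tame
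$g\colon D\to\R^d$ and injection $e\colon Y\to D$ with $g\circ e=e\circ f$.
If $Y$ is a compact modal space, $f$ has no analytic representation.
\end{lemma}

\begin{proof}
Iterates of a tame map are tame on their natural domains, so we may assume
that $f$ itself runs countdowns. Suppose $e$ and $g$ exist. Put $D_0=D$ and
\[
D_{i+1}=\{z\in D: g^{-1}(z)\cap D_i\text{ is infinite}\}.
\]
With $m=d+1$, (O2) gives $D_m=\emptyset$. By (O1), there is a $B\geq1$ such
that every finite set $g^{-1}(z)\cap D_i$ with $i<m$ has fewer than $B$
elements.

Take $n=Bm$, and split each vector into $m$ blocks of length $B$. Let $A_i$
consist of the vectors in which blocks $1,\dots,i$ vanish, while each block
$j>i$ has exactly one non-zero entry, equal to $j-i$. Every element of
$A_{i+1}$ equals $t^-$ for $B$ different $t\in A_i$, one for each position
of the entry $1$ in block $i+1$. By induction,
$e(\iota_i(A_i))\subseteq D_i$ for all $i\leq m$. But $A_m$ contains the zero
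vector, a contradiction.

Given an analytic representation, cover the compact set $e(Y)$ by finitely
many compact boxes inside the domain of $g$. The restriction of $g$ to their
union is tame, so the first claim applies.\qed
\end{proof}

\section{Recurrence and Smoothness of Boolean Clean Maps}\label{sec:main}

Throughout this section, $\Phi$ is infinite and $f$ is a Boolean clean map on
$X=\XK$. We show that if the hypothesis of Proposition~\ref{prop:linear} or
\ref{prop:smooth} fails, models can be combined so as to produce one of the
obstructions.

Let $T_k\subseteq X$ consist of the finite trees of height at most $k$ in
which all atoms outside $\Phi_k$ are false. Each $\sim_k$-class contains
exactly one point of $T_k$. It is obtained by unraveling, cutting at depth
$k$, erasing the other atoms and removing duplicate subtrees. An update does
not lengthen paths, so $f(T_k)\subseteq T_k$. Thus $f$ acts on $T_k$ exactly
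as $f_k$ acts on $X_k$.

Let $(x_j)_j$ be a non-empty countable family of pointed models whose roots
agree on $\Phi_0$. Their \textbf{sum} is their disjoint union together with a
new root. The new root has the common valuation on $\Phi_0$ and falsifies all
other atoms. Its $i$-successors are the $i$-successors of the old roots. A
summand may first be \textbf{marked} by an atom $p\notin\Phi_0$, written
$x[p]$, which makes $p$ true at all its states. Sums have the following
properties.
\begin{enumerate}
\item[(S1)] The $\sim_k$-class of a sum depends only on the set of
$\sim_k$-classes of its summands, marks included.
\item[(S2)] Applying $f$ to a sum amounts to applying it to each summand and
keeping the marks. Indeed, the new root and all old roots select the same
designated action, and marks occur in no pre- or postcondition.
\item[(S3)] Suppose that $p$ is false throughout all summands before marking,
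and marks only $x_j$. For $\varphi$ not containing $p$, the sum satisfies
$\lozenge_i(p\wedge\varphi)$ iff $x_j\vDash\lozenge_i\varphi$. So the point
$x_j$ is determined by the sum and the valuation at the root of $x_j$.
\end{enumerate}
When using (S3), note that atoms outside $\Phi_0$ never change their value at
the root along an orbit.

\begin{proposition}\label{prop:unbounded}
If $f$ has no asymptotic period, then it has nontrivial recurrence and no
$C^1$ representation in any dimension.
\end{proposition}

\begin{proof}
The periods of points in $\bigcup_kT_k$ are unbounded. Let $F=f^\ell$ with
$\ell=|X_0|!$. The valuation at the root is constant along the $F$-orbit of
any periodic point. As $X_0$ is finite, there are finite trees
$x_1,x_2,\dots$ whose roots agree on $\Phi_0$ and whose periods under $F$ are
$P_1<P_2<\cdots$. Each tree uses finitely many atoms, and permuting the atoms
outside $\Phi_0$ commutes with $f$. So we may assume that infinitely many
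atoms $p_1,p_2,\ldots\notin\Phi_0$ are false throughout all the $x_j$.

Let $z$ be the sum of all $x_j[p_j]$. For $n=|X_k|!$ and every $j$, we have
$F^n(x_j)\sim_kx_j$, since the class of $x_j$ lies on a cycle of $f_k$. By
(S1) and (S2), $F^n(z)\sim_kz$. Hence $z$ is recurrent. If $F^n(z)=z$, then
every $P_j$ divides $n$ by (S3). So $z$ is not periodic.

Now fix $d$. Let $y$ be the unmarked sum of all points in the $F$-orbits of
$x_1,\dots,x_{2^d+1}$. Then $F(y)=y$. For $j\leq2^d+1$, let $y_{j,l}$ be the
same sum with the additional summand $x_j[p_l]$. By (S2) and (S3), $y_{j,l}$
has period $P_j$ under $F$. If $p_l\notin\Phi_k$, then $x_j[p_l]\sim_kx_j$,
and so $y_{j,l}\sim_ky$ by (S1). Thus $y_{j,l}\to y$ as $l\to\infty$. By
Lemma~\ref{lem:periods}, $F$ has no $C^1$ representation in $\R^d$, and hence
neither has $f$.\qed
\end{proof}

\begin{proposition}\label{prop:tails}
If $f$ has asymptotic period $N$ and $f^n\neq f^{n+N}$ for all $n$, then
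$f^N$ runs countdowns.
\end{proposition}

\begin{proof}
Let $F=f^N$, fix $m$ and $n$, and put $l=m+|X_0|$. There are $x$ and $k$ with
$F^l(x)\not\sim_kF^{l+1}(x)$, and we may take $x\in T_k$. The $F$-orbit of
$x$ ends in a fixed point, first reached after more than $l$ steps. Let
$y_m,\dots,y_0$ be the last $m+1$ distinct points of this orbit. Then
$F(y_0)=y_0$ and $F(y_t)=y_{t-1}$ for $t\geq1$. All these points occur after
at least $|X_0|$ steps, so their roots have the same valuation.

Choose distinct atoms $p_1,\dots,p_n\notin\Phi_k$, and let
$\iota(t_1,\dots,t_n)$ be the sum of the $y_{t_j}[p_j]$. By (S3), $\iota$ is
injective. By (S2), $F(\iota(t))=\iota(t^-)$. Take every $\iota_i$ equal to
$\iota$.\qed
\end{proof}

It remains to connect the equality of two iterates with finite evolution.

\begin{proposition}\label{prop:evolution}
If every finite pointed model has a finite orbit in $X$, then $f^n=f^m$ for
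some $n<m$.
\end{proposition}

\begin{proof}
Choose distinct atoms $p'\notin\Phi_0$, one for each $p\in\Phi_0$. Let $W$
have the subsets $v\subseteq\Phi_0$ as states and all relations total. The
atoms true at $v$ are $p$ and $p'$ for $p\in v$. The finitely many pointed
models $Wv$ have finite orbits, so there are $n<m$ with $f^n(Wv)=f^m(Wv)$ for
all $v$. Being finite, these equivalent models are bisimilar.

Let $M$ be any model, and let $v(s)$ be the set of atoms from $\Phi_0$ true
at $s$. For a sequence $u$ of actions, $(s,u)$ is a state of the iterated
update of $M$ iff $(v(s),u)$ is a state of the iterated update of $W$. For
$|u|=n$ and $|u'|=m$, relate $(s,u)$ to $(s,u')$ if $(v(s),u)$ and
$(v(s),u')$ are bisimilar. The roots are related, and related states have the
same valuation.

Let $(s,u)$ be related to $(s,u')$, with an $i$-successor $(t,w)$. Then
$(v(t),w)$ is an $i$-successor of $(v(s),u)$, so it is bisimilar to an
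$i$-successor $(v',w')$ of $(v(s),u')$. The primed atoms force $v'=v(t)$.
Hence $(t,w')$ exists, is an $i$-successor of $(s,u')$, and is related to
$(t,w)$. The other direction is symmetric, so we have a bisimulation.\qed
\end{proof}

These propositions combine to give the main result.

\begin{theorem}\label{thm:main}
Let $\Phi$ be infinite, and let $f$ be a clean map on $\XK$ induced by a
finite action model with Boolean preconditions.
\begin{enumerate}
\item The following are equivalent:
(a) $f$ has a $C^1$ representation in some dimension;
(b) $f$ has a $C^\infty$ representation in some dimension;
(c) $f$ has no nontrivial recurrence;
(d) $f$ has an asymptotic period.
\item The following are equivalent:
(a) $f$ has an analytic representation in some dimension;
(b) $f$ has a linear representation in some dimension;
(c) every finite pointed model has a finite orbit;
(d) $f^n=f^m$ for some $n<m$.
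\end{enumerate}
\end{theorem}

\begin{proof}
In part 1, each of (a) and (c) implies (d) by
Proposition~\ref{prop:unbounded}. Condition (d) implies (b) by
Proposition~\ref{prop:smooth}, and (b) implies (a). Finally, let $f$ have
asymptotic period $N$, and let $x$ be recurrent. For each $k$, the class of
$x$ lies on a cycle of $f_k$, so $f^N(x)\sim_kx$. Hence $f^N(x)=x$, which
proves (c).

In part 2, (d) clearly implies (c), and the converse is
Proposition~\ref{prop:evolution}. Condition (d) implies (b) by
Proposition~\ref{prop:linear}, and (b) implies (a). Assume (a). By part 1,
$f$ has an asymptotic period $N$. By Lemma~\ref{lem:tame}, $f^N$ does not run
countdowns. So Proposition~\ref{prop:tails} gives (d).\qed
\end{proof}

\section{Lower Bounds for Two Agents and Two Atoms}\label{sec:S5}

The proof of Theorem~\ref{thm:main} uses directed trees and an unlimited
supply of atoms. We now show that both obstructions arise without either.
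Let the agents be $a,b$, let $\Phi=\{p,q\}$, and let $X=\XS$. All action
models in this section have equivalence relations.

The first example computes running parities, as does the automaton that
generates the lamplighter group \cite{GZ}.

\begin{proposition}\label{prop:parity}
A Boolean action model with eight actions induces a clean map on $\XS$ that
has no $C^1$ representation in any dimension.
\end{proposition}

\begin{proof}
The actions are the triples $(\nu,\alpha,\beta)\in\{0,1\}^3$. Two actions are
$a$-equivalent if they share $\alpha$, and $b$-equivalent if they share
$\beta$. If $\nu=1$, call $\beta$ the \emph{incoming} and $\alpha$ the
\emph{outgoing} bit. If $\nu=0$, exchange these roles. The precondition says
that $p$ has truth value $\nu$ and $q$ has truth value $\alpha+\beta$ modulo
$2$. The postcondition sets $q$ to the outgoing bit. Designate the actions
with incoming bit $0$. Each valuation admits exactly one of them.

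For a binary word $c$ of length $n$, where $1\leq n\leq\infty$, let $x_c$ have
the states $i$ with $0\leq i<n$ and root $0$. Let $p$ hold at the even states,
and $q$ at the states $i$ with $c_i=1$. The $a$-classes are $\{2i,2i+1\}$ and
the $b$-classes are $\{2i-1,2i\}$, intersected with the set of states. Each
bit $c_i$ can be read by alternating the operators
$\lozenge_a(\neg p\wedge\cdot\,)$ and $\lozenge_b(p\wedge\cdot\,)$. So distinct
words of equal length give distinct points.

An action executable at a given state is determined by $\alpha$, and also by
$\beta$. Hence the connected component of the new root contains exactly one
copy of each state $i$, namely that with outgoing bit $c_0+\dots+c_i$. Thus
$f(x_c)=x_{c'}$ with $c'_i=c_0+\dots+c_i$ modulo $2$. For finite $n$,
identify $c$ with $\sum_ic_iz^i\in\mathbb{F}_2[z]/(z^n)$. Then $f$ divides by
$1+z$.

Since $(1+z)^{2^i}=1+z^{2^i}$, the order of $1+z$ modulo $z^{2^j}$ is $2^j$.
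So the word $z^m$ of length $m+2^j$ gives a point of period $2^j$. As
$m\to\infty$, these points converge to the fixed point given by the infinite
word $00\cdots$. This holds for every $j$, so Lemma~\ref{lem:periods} excludes
every dimension.\qed
\end{proof}

Static Boolean maps form the best behaved class in \cite{KR17}, as all their
orbits converge. Even for them, Proposition~\ref{prop:smooth} cannot be
improved to one variable or to analytic maps.

\begin{proposition}\label{prop:or}
A static Boolean action model with fourteen actions induces a clean map $f$
on $\XS$ such that:
\begin{enumerate}
\item $f$ has no analytic representation in any dimension. Moreover, if
$Y\subseteq\XS$ is the set of points given by finite models, then no
injection $e\colon Y\to\R^d$, continuous or not, satisfies
$g\circ e=e\circ f$ with $g$ tame.
\item $f$ has no $C^1$ representation in $\R$.
\end{enumerate}
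\end{proposition}

\begin{proof}
Let $G$ be a directed graph with a set of start vertices. We define a pointed
model $M(G)$ with four sorts of states, distinguished by the four valuations
of $p,q$. The states are a \emph{root}, one \emph{entry} for each start
vertex, the \emph{vertices}, and the \emph{edges}. The root and all entries
form one $a$-class, and each vertex forms an $a$-class with its outgoing
edges. The root is alone in its $b$-class, and each vertex forms a $b$-class
with its incoming edges and its entry, if it has one. At vertices, the
operator
$\lozenge_a(\mathit{edge}\wedge\lozenge_b(\mathit{vertex}\wedge\cdot\,))$
expresses a step in $G$.

Let $C$ have the vertices $0,1,2,3$, the start vertex $0$, and the edges
\[
0\to0,\qquad0\to1,\qquad1\to2,\qquad2\to2,\qquad1\to3.
\]
In a product of graphs, the vertices, edges and start vertices are pairs of
such. Let $C^n$ be the $n$th power of $C$, where $C^0$ is a single start
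vertex with a loop. Let $H$ be the disjoint union of $C^0$ and $C$. Our action
model is $M(H)$, each state having its sort as precondition. It has
$1+2+5+6=14$ actions, and we designate one of each sort. Comparing sorts and
classes shows that the update of $M(G)$ is isomorphic to $M(G\times H)$.

Call a vertex \emph{critical} if it has an edge to a vertex without outgoing
edges. A vertex of $C^n$ is critical iff some coordinate is $1$ and none is
$3$. Along a walk, each coordinate equals $1$ at most once. On the other
hand, the coordinates can be sent through $0\to1\to2$ one after another. So
there is a walk of $k$ steps from the start vertex of $C^n$, each step ending
at a critical vertex, iff $k\leq n$. Hence some formula $\chi_n$ holds at the
start vertex of a component $C^m$ iff $m=n$.

For $Z\subseteq\N$, let $x_Z=M(\bigsqcup_{n\in Z}C^n)$. This model satisfies
$\lozenge_a(\mathit{entry}\wedge\lozenge_b(\mathit{vertex}\wedge\chi_n))$ iff
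$n\in Z$. So the points $x_Z$ are distinct. We have
$C^n\times H\cong C^n\sqcup C^{n+1}$, and identifying duplicate components is
a bisimulation. Therefore
\[
f(x_Z)=x_{Z\cup(Z+1)}.
\]

For part 1, fix $m,n$. Given $t\in\{0,\dots,m\}^n$ and $i\leq m$, start from
the set $\{0,\dots,n(m+1)+i\}$. For $j=1,\dots,n$, delete the $t_j$ numbers
immediately below $j(m+1)$. Call the result $Z$, and put $\iota_i(t)=x_Z$.
These are injections into $Y$. An update fills the lowest position of each
gap and extends the right end by one, so $f(\iota_i(t))=\iota_{i+1}(t^-)$.
Now apply Lemma~\ref{lem:tame} to $Y$ and to $\XS$.

For part 2, let $y_n$ and $z_n$ be the points $x_Z$ for $Z=[n,\infty)$ and
$Z=[n,\infty)\setminus\{2n+1\}$, respectively. The $y_n$ are distinct fixed
points, and $f(z_n)=y_n\neq z_n$. Moreover, $z_n=f^n(x_Z)$ for
$Z=\{n\}\cup[2n+2,\infty)$. By Lemma~\ref{lem:static}, $z_n\sim_ky_n$ once
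$n\geq|X_k|$. So along a subsequence, $y_n$ and $z_n$ converge to the same
point $y$. Suppose $(e,g)$ is a $C^1$ representation in $\R$. Difference
quotients between the fixed points $e(y_n)$ give $g'(e(y))=1$. Those between
$e(y_n)$ and $e(z_n)$ give $g'(e(y))=0$, a contradiction.\qed
\end{proof}

Lastly, Proposition~\ref{prop:lip} needs Boolean preconditions. It is known
that an iterated believed announcement can produce any sequence of truth
values \cite{ADW,Yamada}. We produce infinitely many such sequences
independently by a truthful announcement in S5, and apply the classical
volume bound on entropy, cf.\ \cite{Ito}. Let
$\theta=\bigwedge_{i\in\{a,b\}}(\lozenge_ip\wedge\lozenge_i\neg p)$, which
says that neither agent knows whether $p$. The \textbf{public announcement
whether} $\theta$ has two designated actions, with preconditions $\theta$ and
$\neg\theta$, identity relations and empty postconditions.

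\begin{proposition}\label{prop:announce}
The public announcement whether $\theta$ has no Lipschitz representation in
any dimension.
\end{proposition}

\begin{proof}
Let $Z_0,Z_1,\ldots\subseteq\N$. Start with the integers as states, root $0$,
$a$-classes $\{2j,2j+1\}$ and $b$-classes $\{2j-1,2j\}$. Let $q$ hold at all
of them and $p$ at the even ones. For each $j\geq0$ and $n\in Z_j$, attach a
path $s_0,\dots,s_n$ of new $\neg q$-states, with $p$ true at even indices.
The state $s_0$ joins the $a$-class of $2j$, and the links of the path
alternate between $b$ and $a$, beginning with $b$.

The formula $\theta$ fails exactly at the last state of each attached path,
so each update shortens every path by one. Let $\psi_j$ move $2j$ steps from
the root along the $q$-states, starting with $a$ and alternating agents and
values of $p$, and then assert $\lozenge_a(\neg q\wedge\neg\theta)$. It holds
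after $n$ updates iff $n\in Z_j$. Hence, for all $J$ and $n$, there are
$2^{Jn}$ points any two of which disagree on some $\psi_j$ with $j<J$ at some
time before $n$.

Suppose $(e,g)$ is a representation in $\R^d$ with Lipschitz constant
$L\geq1$. By compactness, there is a $\delta_J>0$ such that points that
disagree on some $\psi_j$ with $j<J$ have codes at least $\delta_J$ apart.
Our $2^{Jn}$ points therefore have codes at least $\delta_JL^{-n}$ apart. As
$e(X)$ is bounded, comparing volumes gives $2^{Jn}\leq C_JL^{dn}$, with $C_J$
independent of $n$. So $2^J\leq L^d$ for every $J$, which is impossible.\qed
\end{proof}

We collect the bounds for the three classes of maps.

\begin{theorem}\label{thm:sharp}
For clean maps induced by finite action models, the positive claims below
hold on every compact modal space. The negative claims are witnessed on $\XS$
with two agents and two atoms.
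\begin{enumerate}
\item Every static Boolean map has a $C^\infty$ representation in $\R^2$.
Some such map has no $C^1$ representation in $\R$, and no analytic or tame
one in any $\R^d$.
\item Every Boolean map has an $L$-Lipschitz representation in $\R$ for each
$L>\gamma$. Some such map has none with $L<\gamma$, and some such map has no
$C^1$ representation in any $\R^d$.
\item Some static map has no Lipschitz representation in any $\R^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:smooth}, \ref{prop:lip} and
\ref{prop:parity}--\ref{prop:announce}, only the claim about $L<\gamma$
remains. Take four designated actions with the valuations of $p,q$ as
preconditions and total relations. Let the postconditions permute three
valuations cyclically. Some one-state model then has period $3$. Up to
reflection, its orbit is encoded by reals $t_1<t_2<t_3$ with
$t_1\mapsto t_2\mapsto t_3\mapsto t_1$. A Lipschitz constant $L$ satisfies
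$t_3-t_2\leq L(t_2-t_1)$ and $t_3-t_1\leq L(t_3-t_2)$. Together these give
$1+1/L\leq L$, that is, $L\geq\gamma$.\qed
\end{proof}

\section{Discussion and Open Questions}\label{sec:disc}

Theorem~\ref{thm:main} shows that, in its setting, the recurrence properties
studied in \cite{KR17} decide which difference equations are available. With
two agents, all three cases occur. The identity is linear. The action models
of Propositions~\ref{prop:parity} and \ref{prop:or} also induce clean maps on
$\XK$, which contains their S5 systems as invariant subspaces. There, the
former is Lipschitz but not $C^1$, and the latter is $C^\infty$ but not
analytic.

The equivalences are proved only for $\XK$ with infinitely many atoms. For
S5, and for finitely many atoms, Theorem~\ref{thm:sharp} gives the worst
case, but we do not know a criterion for individual action models. Sums are
the difficulty. With symmetric relations, the summands can see one another,
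and (S2) is lost.

Dimension raises a second question. For static Boolean maps, two variables
suffice for a $C^\infty$ equation, and one may not. For asymptotic period $N$,
Proposition~\ref{prop:smooth} uses $N+1$ variables, and we have not tried to
optimize this. It would be of interest to know whether the eigenvalue
conditions in the proof of Lemma~\ref{lem:periods} determine the least
dimension up to an additive constant.

Finally, the lower bounds concern equations that serve many initial models
at once. Someone modeling a particular scenario may only need the closure of
one orbit. Which orbit closures of finite models admit polynomial equations
is left open.

\end{document}
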